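\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,mdframed,enumitem,graphicx,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\aname}{\textsf{FedSM}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf \aname: Federated Compositional Optimization without Paying Rounds for the Outer Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated compositional optimization (CO), $K$ clients minimize $\Phi=h+f\circ g$, where $h$ and the embedding $g:\R^d\to\R^{d_g}$ are averages of client functions. FedDRO, due to Khanduri et al., reaches $\E\|\nabla\Phi\|^2\le\epsilon$ with $\cO(\epsilon^{-3/2})$ model exchanges and $\cO(K^{-1}\epsilon^{-2})$ embedding exchanges. The best federated guarantees we know use order $L_\Phi D/\epsilon$ rounds, where $D$ is the initial gap and $L_\Phi=\rho+B_g^2L_f$. Here $\rho$ comes from the curvature of $h$ and $g$. The second term comes from the curvature of $f$, and it diverges in distributionally robust optimization (DRO) as the regularization vanishes. We first show that methods built from the chain rule need $\Omega(\sqrt{\rho L_\Phi}D/\epsilon)$ rounds in the worst case, even if embeddings are shared for free. We then give an algorithm, \aname, that needs only $\cO(\rho D/\epsilon+\log(L_\Phi/\rho))$ rounds. In each round a client uploads one model-sized vector and a sketch of $\tilde\cO(d_g^2)$ numbers. The outer function may be non-convex, and no heterogeneity bound is used. The sample complexity has linear speedup, and its leading term is optimal and free of $L_f$. For non-smooth $f$, which covers worst-group and CVaR objectives, \aname\ finds a nearly stationary point in $\cO(\rho D/\epsilon)$ rounds.
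\end{abstract}

\section{Introduction}
Many learning objectives apply a known nonlinear function to an expectation:
\begin{align}\label{eq:basic}
\min_{x\in\R^d} f(g(x)),\qquad g(x)=\E_\zeta[g(x;\zeta)]\in\R^{d_g}.
\end{align}
DRO is a leading instance of this compositional optimization (CO) problem. There $g$ collects losses and $f$ emphasizes the large ones, so a more robust objective has a more sharply curved $f$.

In federated learning (FL), the expectation in \eqref{eq:basic} ranges over the data of $K$ clients, and no client can evaluate $\nabla f(g(x))$ alone. Khanduri et al.\ \cite{feddro} showed that this can prevent FedAvg from converging. Their algorithm, FedDRO, averages an estimate of $g$ after every local step, which is affordable when $d_g\ll d$. Under bounded heterogeneity, their main theorem gives $\cO(K^{-1}\epsilon^{-2})$ samples per client, equally many embedding exchanges, and $\cO(\epsilon^{-3/2})$ model exchanges. Other methods use $\cO(\epsilon^{-1})$ rounds \cite{gcivr,gao,simfbo}. All of these bounds grow polynomially with the smoothness constant $L_f$ of $f$, although $f$ is public and contains no data. There are three obstacles to removing this dependence.

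\noindent\textbf{[C1]:} A gradient step on $\Phi$ is safe only with a step size of order $1/L_\Phi$.

\noindent\textbf{[C2]:} Prox-linear steps are longer, but they use the averaged Jacobian of $g$, which is as large as $d_g$ models. A small relative error in such a step can increase $\Phi$.

\noindent\textbf{[C3]:} The usual prox-linear analysis assumes a convex $f$. It returns a point close to an almost stationary one, and the gradient at the returned point can be large.

\begin{mdframed}\centering
\emph{Must the number of model-sized messages grow polynomially with the curvature of $f$?}
\end{mdframed}
We show that an additive logarithm is enough. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove that \textbf{chain-rule methods}, a class containing FedDRO, need $\Omega(\sqrt{\rho L_\Phi}D/\epsilon)$ model exchanges in the worst case (Theorem~\ref{thm:neg}). A sharper analysis of these methods therefore cannot give our bound.
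\item We design \aname\ (federated sketched multipliers).
\begin{itemize}[leftmargin=*]
\item For \textbf{[C1]}, it replaces $\nabla f(g(x))$ by a multiplier that anticipates the effect of the step on $g$.
\item For \textbf{[C2]}, it computes the multiplier from a sketch of constant relative accuracy. This suffices to decrease the Moreau envelope of $\Phi$, without any convexity.
\item For \textbf{[C3]}, it ends with logarithmically many regularized stages of constant length.
\end{itemize}
\item We prove that \aname\ finds an $\epsilon$-stationary point in $\cO(\rho D/\epsilon+\log(L_\Phi/\rho))$ \textbf{rounds}, with \textbf{linear speedup} and arbitrary heterogeneity (Theorem~\ref{thm:main}). Theorem~\ref{thm:ns} treats \textbf{non-smooth} $f$.
\end{itemize}

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a random vector, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The matrix $\nabla g(x)\in\R^{d\times d_g}$ is the transposed Jacobian, and $\partial$ is the Clarke subdifferential. In our theorems, $\cO$ and $\Omega$ hide only universal constants.

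\section{Problem}
We study the problem of \cite{feddro}:
\begin{align}\label{eq:prob}
\inf_{x\in\R^d}\ \Phi(x)\coloneqq h(x)+f(g(x)),\qquad h=\frac1K\sum_{k=1}^Kh_k,\qquad g=\frac1K\sum_{k=1}^Kg_k.
\end{align}
Client $k$ draws independent samples $\xi,\zeta$ from its own distributions and evaluates $\nabla h_k(x;\xi)$, $g_k(x;\zeta)$ and $\nabla g_k(x;\zeta)$. The server knows $f$, and all parties share a random seed. We are given a point $x^0$ and a bound $D\ge\Phi(x^0)-\inf\Phi$.

\subsection{Examples: the outer curvature in DRO}
\textbf{Group DRO with KL regularization.} Let $g=(\ell_1,\dots,\ell_{d_g})$ list the expected losses of $d_g$ groups, whose data may be spread over the clients in any way. Suppose that each $\ell_i$ is $L$-smooth. Maximizing over the group weights with a KL penalty of strength $\tau$ gives
\[
f(y)=\tau\log\Big(\frac1{d_g}\sum_i e^{y_i/\tau}\Big).
\]
Here $L_f$ is of order $1/\tau$. The gradients of $f$ lie in the simplex, so the constant $\rho$ of Definition~\ref{def:rho} can be taken equal to $L$ for every $\tau$.

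\smallskip\noindent
\textbf{Worst-group and CVaR objectives.} Without the penalty, $f(y)$ is the largest entry of $y$, or the mean of the $j$ largest entries. Again $\rho=L$. Now $L_f=\infty$, so the theorem of \cite{feddro} does not apply.

\paragraph{Related work.} Table~\ref{tab} compares the round complexities, and Appendix~\ref{app:rel} gives details and credits. For a fixed smooth $f$, the order $\epsilon^{-1}$ was already known. Our gain there is the factor $L_\Phi/\rho$, which is unbounded and is of order $1/\tau$ in the first example. The gain becomes a power of $\epsilon$ when $\tau$ shrinks with $\epsilon$ or equals zero.

\begin{table}[t]
\centering
\caption{Rounds for problem \eqref{eq:prob}. ``Gradient'' means $\E\|\nabla\Phi\|^2\le\epsilon$. ``Near'' means closeness to an almost stationary point (of a lifted objective, in \cite{guo}).}\label{tab}
\smallskip
\resizebox{\textwidth}{!}{\begin{tabular}{|l|c|c|c|c|}
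\hline
\bf Method & \bf Outer $f$ & \bf Criterion & \bf Rounds & \bf Upload per round\\\hline\hline
FedDRO \cite{feddro} & smooth & gradient & $\epsilon^{-3/2}$ and $K^{-1}\epsilon^{-2}$ & $d$ and $d_g$\\\hline
Minibatch or variance-reduced gradient \cite{gcivr,gao} & smooth & gradient & $L_\Phi D/\epsilon$ or more & $d+d_g$ or more\\\hline
FGDRO-CVaR \cite{guo} & CVaR & near & $\epsilon^{-2}$ & $d$\\\hline
Prox-linear \cite{dp,zx}, run on the server & convex & near & $\rho D/\epsilon$ & $d\,d_g$\\\hline
\aname, Theorem~\ref{thm:main} & smooth & gradient & $\rho D/\epsilon+\log(L_\Phi/\rho)$ & $d+\tilde\cO(d_g^2)$\\\hline
\aname, Theorem~\ref{thm:ns} & Lipschitz & near & $\rho D/\epsilon$ & $d+\tilde\cO(d_g^2)$\\\hline
\end{tabular}}
\end{table}

\section{Preliminaries}
A map is $L$-smooth if its derivative is $L$-Lipschitz. We keep the first two assumptions of \cite{feddro}.

\begin{assump}[Lipschitzness]\label{a:lip}
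The maps $f$, $h_k$, $g_k$ are smooth with constants $L_f,L_h,L_g>0$. The function $f$ is $B_f$-Lipschitz, and $\E\|g_k(x;\zeta)-g_k(x';\zeta)\|^2\le B_g^2\|x-x'\|^2$ for all $k,x,x'$.
\end{assump}

\begin{assump}[Unbiasedness and bounded variance]\label{a:var}
For all $k$ and $x$, the evaluations $\nabla h_k(x;\xi)$, $g_k(x;\zeta)$ and $\nabla g_k(x;\zeta)$ are unbiased. Their variances are at most $\sigma_h^2$, $\sigma_g^2$ and $\sigma_g^2$, where $\sigma_h,\sigma_g>0$.
\end{assump}

We measure the variance of a matrix in the $\ell_2$-norm of its entries. If it is bounded in operator norm instead, replace $\sigma_g^2$ by $d_g\sigma_g^2$; this does not affect our communication bounds. The third assumption of \cite{feddro} bounds $\|\nabla h_k-\nabla h\|$ and $\|\nabla g_k-\nabla g\|$, and we do not make it.

\begin{defn}[Inner curvature]\label{def:rho}
Let $\Lambda$ be the closed convex hull of all gradients of $f$. We denote by $\rho>0$ any number such that $\mathcal L_\lambda\coloneqq h+\langle\lambda,g\rangle$ is $\rho$-smooth for every $\lambda\in\Lambda$.
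\end{defn}

Since $\|\lambda\|\le B_f$ on $\Lambda$, the choice $\rho=L_h+B_fL_g$ is always valid. Put
\[
\kappa\coloneqq B_gL_f,\qquad \sigma^2\coloneqq\sigma_h^2+B_f^2\sigma_g^2,\qquad L_\Phi\coloneqq\rho+B_g^2L_f.
\]
Jensen's inequality gives $\|\nabla g\|\le B_g$. With $\lambda=\nabla f(g(x))$ and $\lambda'=\nabla f(g(x'))$, we have
\[
\nabla\Phi(x)-\nabla\Phi(x')=\nabla\mathcal L_\lambda(x)-\nabla\mathcal L_\lambda(x')+\nabla g(x')(\lambda-\lambda').
\]
Hence $\Phi$ is $L_\Phi$-smooth. For $\rho=L_h+B_fL_g$ this is the smoothness constant used in \cite{feddro}.

\begin{defn}[Stationarity]
A random point $x$ is \emph{$\epsilon$-stationary} if $\E\|\nabla\Phi(x)\|^2\le\epsilon$. A point $x$ is \emph{nearly $\epsilon$-stationary} if some $z$ satisfies $\rho^2\|z-x\|^2\le\epsilon$ and $\operatorname{dist}(0,\partial\Phi(z))^2\le\epsilon$.
\end{defn}

\begin{defn}[Complexity]
The sample complexity counts stochastic evaluations. The communication complexity counts exchanges with the server. As in \cite{feddro}, other computation is not counted.
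\end{defn}

\section{Federated non-convex CO algorithms}
We first identify a barrier for methods in the style of FedDRO, and then describe how \aname\ avoids it.

\subsection{Candidate algorithms: chain-rule methods}
\begin{defn}\label{def:chain}
On a noiseless instance with $x^0=0$, a \emph{chain-rule method} maintains a subspace $X_k\subseteq\R^d$ for each client and a common subspace $Y\subseteq\R^{d_g}$, all initially $\{0\}$. For $x\in X_k$ and $y\in Y$, it may at no cost add $g_k(x)$ or $\nabla f(y)$ to $Y$, and add $\nabla h_k(x)$ or $\nabla g_k(x)y$ to $X_k$. A model exchange replaces every $X_k$ by $\sum_jX_j$. The output lies in $\sum_jX_j$.
\end{defn}

This class allows unlimited local steps, unlimited sharing of embeddings, momentum and control variates. It contains FedDRO with initial embedding $0$ or $g(0)$, for every choice of step sizes.

\begin{theorem}[Chain-rule methods pay for the outer curvature]\label{thm:neg}
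Suppose that $10^6\epsilon/D\le L_h\le B_g^2L_f$ and $B_f\ge17\kappa\sqrt{D/L_h}$. There is a noiseless instance of \eqref{eq:prob} satisfying Assumption~\ref{a:lip}, with $K=2$, convex $f$, bounded heterogeneity and $\rho=L_h$, on which every chain-rule method needs
\[
\Omega\big(\sqrt{\rho L_\Phi}\,D/\epsilon\big)
\]
model exchanges to find an $\epsilon$-stationary point. The instance has $d_g=\cO(\sqrt{\rho L_\Phi}D/\epsilon)$, and $d$ can be any integer with $d\ge d_g$.
\end{theorem}

\subsection{Federated non-convex CO algorithm: \aname}
Suppose that $a$, $J$ and $y$ estimate $\nabla h(x)$, $\nabla g(x)$ and $g(x)$. The prox-linear step minimizes $m(w)+\frac\mu2\|w\|^2$, where
\begin{align}\label{eq:model}
m(w)\coloneqq\langle a,w\rangle+f(y+J^\top w)-f(y).
\end{align}
This step has the form $-(a+J\lambda)/\mu$. Once the multiplier $\lambda\in\R^{d_g}$ is known, it costs one vector per client. To choose $\lambda$, the server collects only $Ga$, $GJ$ and $y$, where $G\in\R^{n\times d}$ is a shared Gaussian matrix. These determine
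\begin{align}\label{eq:psi}
\psi(v)\coloneqq m(G^\top v)+\frac\mu2\|v\|^2,\qquad v\in\R^n.
\end{align}
The function $\psi$ is continuous and coercive. Its term involving $f$ does not depend on the component of $v$ orthogonal to the range of $GJ$. Minimizing over that component shows that every minimizer has the form
\[
v(\lambda)\coloneqq-G(a+J\lambda)/\mu.
\]
The server thus faces a problem in $d_g$ variables that requires no further samples or messages. It is convex when $f$ is convex, and it is a one-dimensional search when $d_g=1$.

Algorithm~\ref{alg} applies this step in stages $s=0,\dots,S$. Stage $0$ works on $\Phi$. Stage $s\ge1$ works on
\[
\Phi_s\coloneqq\Phi+Q_s,\qquad Q_s(x)\coloneqq\sum_{i<s}\mu_i\|x-c_{i+1}\|^2,
\]
where $c_{i+1}$ is the output of stage $i$; we set $Q_0=0$. The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\alpha=\frac{\sqrt\epsilon}{1000},\qquad S=\max\Big\{1,\Big\lceil\log_{17}\frac{L_\Phi}\rho\Big\rceil\Big\},\qquad \mu_s=8\cdot17^s\rho,\\
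(T_0,\alpha_0)=\big(\lceil\mu_0D/\alpha^2\rceil,\alpha\big),\qquad (T_s,\alpha_s)=(68,\alpha/S)\ \ (s\ge1),\qquad R=\sum_{s=0}^ST_s,\\
\beta_{s,0}=1,\qquad \beta_{s,t}=\min\Big\{1,\frac{16B_g\alpha_s}{\mu_s\sigma_g}\Big\}\ \ (t\ge1),\qquad I_{s,t}=\Big\lceil\frac{\sigma^2+\beta_{s,t}\kappa^2\sigma_g^2}{K\alpha_s^2}\Big\rceil,\\
n=\big\lceil3400\big(d_g+1+2\log(4RL_\Phi D/\alpha^2)\big)\big\rceil.
\end{gathered}
\end{equation}
The numerical constants are not optimized. If $n\ge d$, we use the $d\times d$ identity in place of $G$.

\begin{algorithm}[t]
\caption{\aname}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} parameters \eqref{eq:par} and any local step size $\gamma\ge0$. Set $c_0$ to the initial point and $\lambda=0$.
\For{$s=0,\dots,S$}
\State Start the stage at $x^0=c_s$.
\For{$t=0,\dots,T_s-1$, with $\beta=\beta_{s,t}$ and $I=I_{s,t}$,}
\State Each client $k$ sets $z=x^t$, $a_k=0$, $J_k=0$, $y_k=0$.
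\For{$i=1,\dots,I$, at each client, with one fresh pair $(\xi,\zeta)$,}
\State $a_k\gets a_k+\nabla h_k(z;\xi)/I$ and $J_k\gets J_k+\nabla g_k(z;\zeta)/I$.
\State $y_k\gets y_k+[g_k(x^t;\zeta)-(1-\beta)g_k(x^{t-1};\zeta)]/I$.
\State $z\gets z-\gamma[\nabla h_k(z;\xi)+\nabla g_k(z;\zeta)\lambda]$.
\State Project $z$ onto the ball of radius $\alpha_s/(L_h+B_fL_g)$ about $x^t$.
\EndFor
\State Draw a fresh shared $G$ with independent $\mathcal N(0,1/n)$ entries.
\State \texttt{Sketch sharing:} each client uploads $Ga_k$, $GJ_k$ and $y_k$.
\State The server sets $y=y^t=(1-\beta)y^{t-1}+\frac1K\sum_ky_k$, and forms $Ga$ and $GJ$ for
\Statex \hspace{6em}$a=\nabla Q_s(x^t)+\frac1K\sum_ka_k$ and $J=\frac1K\sum_kJ_k$.
\State It broadcasts a $\lambda$ with $\psi(v(\lambda))\le\min\psi+\alpha_s^2/\mu_s$, using $\mu=\mu_s$ in \eqref{eq:psi}.
\State \texttt{Model sharing:} each client uploads $a_k+J_k\lambda$.
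\State The server broadcasts $x^{t+1}=x^t-(a+J\lambda)/\mu_s$.
\EndFor
\State Draw $c_{s+1}$ uniformly from $x^1,\dots,x^{T_s}$.
\EndFor
\State \textbf{Return} whichever of $c_0$ and $c_{S+1}$ has the smaller estimated gradient norm.
\end{algorithmic}
\end{algorithm}

Terms multiplied by $1-\beta$ are omitted when $t=0$. The last line guards against an unlucky sketch. At each of the two points, every client averages $I_{0,0}$ fresh evaluations of $\nabla h_k$, $\nabla g_k$ and $g_k$, obtaining $a_k$, $J_k$ and $y_k$. The estimated gradient is $\frac1K\sum_k(a_k+J_k\nabla f(y))$ with $y=\frac1K\sum_ky_k$. This takes one embedding exchange and one model exchange per point.

\section{Main result: Convergence of \aname}
We assume $\epsilon\le\rho D$. This loses nothing, because $\rho$ may be replaced by $\max\{\rho,\epsilon/D\}$.

\begin{theorem}[Convergence of \aname]\label{thm:main}
Under Assumptions~\ref{a:lip} and~\ref{a:var}, the output $\hat x$ of Algorithm~\ref{alg} satisfies $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon$. The number of exchanges of both kinds is
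\[
\cO(R)=\cO\Big(\frac{\rho D}{\epsilon}+\log\frac{L_\Phi}{\rho}\Big).
\]
In each exchange, a client uploads either one vector in $\R^d$ or $\cO\big(d_g\min\{d,\ d_g+\log(L_\Phi D/\epsilon)\}\big)$ numbers. The number of stochastic evaluations at each client is
\begin{align}\label{eq:samples}
\cO\bigg(R+\underbrace{\frac{\rho D\sigma^2}{K\epsilon^2}}_{\text{Gradient noise}}+\underbrace{\frac{\kappa^2B_g\sigma_gD}{K\epsilon^{3/2}}}_{\text{Embedding noise}}+\underbrace{\frac{(\sigma^2+\kappa^2\sigma_g^2)S^3}{K\epsilon}}_{\text{Start and final stages}}\bigg).
\end{align}
\end{theorem}

The outer curvature enters the rounds only through the logarithm, and the samples only through lower-order terms. Dropping those terms gives the following statement.

\begin{cor}[Sample and communication complexities]\label{cor}
Let $K\le\sigma^2/\epsilon$, and let $\epsilon$ be below a threshold that depends only on $\rho$, $D$ and the constants in Assumptions~\ref{a:lip} and~\ref{a:var}.
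\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Each client uses $\cO(\rho D\sigma^2/(K\epsilon^2))$ samples, which is a linear speedup.
\item There are $\cO(\rho D/\epsilon)$ exchanges. If $d_g=\cO(1)$ or $d_g(d_g+\log(L_\Phi D/\epsilon))\le d$, each client uploads $\cO(d\rho D/\epsilon)$ numbers in total.
\end{enumerate}
\end{cor}

Both counts match known lower bounds for the special case $g\equiv0$. The total sample count is optimal among randomized algorithms \cite{arjevani}, and the round count is optimal among distributed zero-respecting algorithms with heterogeneous clients \cite{patel}. To leading order, then, the composition costs no more than minimizing a single function $h+\langle\lambda,g\rangle$. On the instances of Theorem~\ref{thm:neg} with large $d$ and small $\epsilon$, \aname\ uses fewer model exchanges than every chain-rule method by a factor of order $\sqrt{L_\Phi/\rho}$, and its sketches are smaller than one model.

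Stage $0$ alone does not need $f$ to be smooth.

\begin{theorem}[Non-smooth outer function]\label{thm:ns}
Let Assumptions~\ref{a:lip} and~\ref{a:var} hold, except that $f$ is only $B_f$-Lipschitz. In \eqref{eq:par}, use $\kappa=\mu_0B_f/\alpha$ and $R=T_0$, and replace $L_\Phi$ by $\rho$. Then the output $c_1$ of stage $0$ is nearly $\epsilon$-stationary with probability at least $0.98$. The stage uses $\cO(\rho D/\epsilon)$ exchanges, with the message sizes of Theorem~\ref{thm:main}. The number of evaluations per client is
\[
\cO\Big(\frac{\rho D}\epsilon+\frac{\rho D\sigma^2+\rho^2B_f^2\sigma_g^2}{K\epsilon^2}+\frac{\rho^2B_f^2B_g\sigma_gD}{K\epsilon^{5/2}}\Big).
\]
\end{theorem}

For federated CVaR, Guo and Yang \cite{guo} obtain $\cO(\epsilon^{-2})$ rounds and $\cO(\epsilon^{-4})$ samples per client, when their accuracy is converted to our squared-norm convention. Theorem~\ref{thm:ns} gives $\cO(\epsilon^{-1})$ and $\cO(\epsilon^{-5/2})$.

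\begin{rem}[Local updates]
Each local step uses one sample pair. The number of steps between exchanges depends on $\epsilon$, as it does in \cite{feddro}. Our analysis tolerates local movement but gains nothing from it, and $\gamma=0$ gives a minibatch method with the same guarantees.
\end{rem}

\section{Conclusion and limitations}
A low-dimensional sketch removes the outer curvature from the leading terms of both complexities of federated CO. The price is computation. Clients accumulate $d\times d_g$ Jacobians. The server minimizes a function of $d_g$ variables to a prescribed global accuracy, which is tractable for convex $f$ or fixed $d_g$, but not in general. When $d_g$ is much larger than $\sqrt d$, the sketch dominates the upload. We do not claim that the sketch size, the additive logarithm or the lower-order sample terms are optimal. Theorem~\ref{thm:neg} requires $d_g$ to grow with $1/\epsilon$. We report no experiments.

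\appendix
\section*{Appendix}
\section{Related work}\label{app:rel}
\paragraph{Centralized CO.} For convex Lipschitz $f$, the prox-linear method reaches near-stationarity in $\cO(\rho D/\epsilon)$ iterations \cite{dp}. Stochastic versions appear in \cite{zx,tran}, where the order $\epsilon^{-5/2}$ for evaluations of $g$ already occurs. Difference-of-convex outer functions are treated in \cite{yao}, and sketched Gauss--Newton methods in \cite{cartis,agn}. Running a prox-linear method on the server is the baseline closest to ours. Relative to it, Theorem~\ref{thm:main} allows non-convex $f$, bounds the gradient at the output, and reduces the upload from $dd_g$ to $d+\tilde\cO(d_g^2)$.

\paragraph{Distributed CO and DRO.} The problem, the assumptions and the use of a cheap channel alongside an expensive one are from \cite{feddro}. We recall that a later version of that work adds a variant with two-sided learning rates, DS-FedDRO, which uses $\cO(\epsilon^{-1})$ rounds under a stronger heterogeneity condition. This order is also attained in \cite{gcivr,gao}, and for bilevel problems in \cite{simfbo}. These analyses rest on the smoothness of $\Phi$ and take steps of order at most $1/L_\Phi$. The better sample exponents in \cite{gcivr,gao} require smoothness of the sampled functions, which neither \cite{feddro} nor we assume. Federated group DRO is studied in \cite{guo}.

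\paragraph{Techniques.} Solving a sketched problem and lifting its multiplier is the dual random projection of \cite{drp}, developed there for convex classification. Compressed Jacobians are used to choose weights in federated multi-objective learning \cite{askin}. The Moreau envelope serves as a potential in \cite{dd}. Our final stages adapt recursive regularization \cite{az}, in a non-convex form resembling the construction in \cite{bp}. The embedding estimator is that of \cite{storm,scsc,feddro}, applied once per round. Theorem~\ref{thm:neg} splits the hard function of \cite{cdhs} between two clients, in the manner of \cite{as}. The main new step is Lemma~\ref{lem:descent}. It compares envelopes at two scales, which lets one inequality absorb the sketch error and also start the next stage.

\section{Useful lemmas}
We use three published results. The first follows from Lebourg's theorem and the inclusion $\partial f(\cdot)\subseteq\Lambda$.

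\begin{lem}[{\cite[Theorems 2.3.7 and 2.5.1]{clarke}}]\label{lem:mv}
If $f$ is Lipschitz, then for all $y,y'$ there is a $\lambda\in\Lambda$ with $f(y)-f(y')=\langle\lambda,y-y'\rangle$.
\end{lem}

\begin{lem}[{\cite[Theorem II.13]{ds}}]\label{lem:gauss}
Let an $n\times j$ matrix, with $j\le n$, have independent $\mathcal N(0,1/n)$ entries. For $r>0$, with probability at least $1-2e^{-r^2/2}$, all its singular values are within $(\sqrt j+r)/\sqrt n$ of $1$.
\end{lem}

\begin{lem}[{\cite[Lemmas 2 and 3]{cdhs}}]\label{lem:cdhs}
Let $\Upsilon(t)=120\int_1^t\frac{u^2(u-1)}{1+u^2}\,du$ and $0<\omega\le1$. On $\R^{T+1}$ define
\[
\bar F(x)=\frac{\sqrt\omega}2(x_1-1)^2+\frac12\sum_{i=1}^T(x_{i+1}-x_i)^2+\omega\sum_{i=1}^T\Upsilon(x_i).
\]
Then $\Upsilon\ge0$, $\Upsilon(0)\le10$, and $\|\nabla\bar F(x)\|\ge\omega^{3/4}/4$ whenever $x_T=x_{T+1}=0$.
\end{lem}
Direct differentiation also gives $\Upsilon'(0)=0$ and $|\Upsilon''|\le180$.

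\section{Proof of Theorem~\ref{thm:neg}}
\textbf{The instance.} Put
\[
L=\frac{B_g^2L_f}4,\qquad \omega=\frac{L_h}{180L}\le1,\qquad b=\frac{8\sqrt\epsilon}{L\omega^{3/4}},\qquad T=\Big\lfloor\frac{L\sqrt\omega D}{704\epsilon}\Big\rfloor.
\]
Since $L_hD\ge10^6\epsilon$, we have $T\ge6\omega^{-1/2}$. Also $11Lb^2\omega T\le D$. Take $d=d_g=T+1$; any further coordinates of $x$ are ignored. Define
\begin{gather*}
g_1(x)=B_g\big(\omega^{1/4}(x_1-b),x_2,\dots,x_{T+1}\big),\qquad g_2(x)=-B_g(0,x_1,\dots,x_T),\\
h_1(x)=h_2(x)=Lb^2\omega\sum_{i=1}^T\Upsilon(x_i/b).
\end{gather*}
Let $f$ be the Huber function, equal to $\frac{L_f}2\|y\|^2$ for $\|y\|\le B_f/L_f$ and to $B_f\|y\|-B_f^2/(2L_f)$ elsewhere. Assumption~\ref{a:lip} holds, and $\|\nabla g_k-\nabla g\|\le B_g$. Since $g$ is affine, $\rho=L_h$ is valid. Moreover, $\Phi\ge0$ and
\[
\Phi(0)\le Lb^2(\sqrt\omega/2+10\omega T)\le11Lb^2\omega T\le D.
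\]

\textbf{Claim:} $\|\nabla\Phi(x)\|\ge2\sqrt\epsilon$ whenever $x_T=x_{T+1}=0$.

If $\|g(x)\|\le B_f/L_f$, then $\nabla\Phi(x)=Lb\nabla\bar F(x/b)$, and Lemma~\ref{lem:cdhs} proves the claim. Otherwise put $z=x/b-\mathbf 1$, so that $g(x)=b\nabla g^\top z$. By the assumption on $B_f$ and the bound $b^2T\le180D/(11L_h)$,
\[
B_gb\|z\|\ge\|g(x)\|>17B_g\sqrt{D/L_h}\ge4B_gb\sqrt T.
\]
Thus $\|z\|>4\sqrt T$. For every $t$ we have $\Upsilon'(t)(t-1)\ge60((t-1)^2-4)$, as is seen by treating $|t|\ge1$ and $|t|<1$ separately. Using $\langle\nabla f(y),y\rangle\ge0$ and $z_{T+1}=-1$, we get
\[
\langle\nabla\Phi(x),bz\rangle\ge60Lb^2\omega(\|z\|^2-1-4T)\ge40Lb^2\omega\|z\|^2.
\]
Hence $\|\nabla\Phi(x)\|\ge160Lb\omega\sqrt T\ge Lb\omega^{3/4}=8\sqrt\epsilon$, which proves the claim.

\textbf{Progress per exchange.} Let $E_j$ be the span of the first $j$ coordinate vectors. The inclusions
\[
X_1\subseteq E_{j+1},\qquad X_2\subseteq E_j,\qquad Y\subseteq E_{j+1}
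\]
hold initially with $j=0$. Every free operation preserves them. Indeed, $\nabla f$, $\nabla h_k$ and multiplication by $\nabla g_1$ preserve each $E_i$. The map $g_1$ preserves $E_{j+1}$, the map $g_2$ sends $E_j$ into $E_{j+1}$, and multiplication by $\nabla g_2$ sends $E_{j+1}$ into $E_j$. A model exchange increases $j$ by one.

After at most $T-2$ exchanges, the output therefore has $x_T=x_{T+1}=0$, and by the claim it is not $\epsilon$-stationary. Finally, $L\sqrt\omega=\sqrt{LL_h/180}$ and $L_\Phi\le8L$, so $T-1=\Omega(\sqrt{\rho L_\Phi}D/\epsilon)$. \qed

\section{Proof of Theorem~\ref{thm:main}}
In a given round, let $V$ be the span of $a$ and the columns of $J$, and let $P$ be the orthogonal projector onto $V$. Call $G$ \emph{good} if
\begin{align}\label{eq:good}
\|PG^\top GP-P\|\le\delta\coloneqq1/20.
\end{align}
The identity is always good. A Gaussian $G$ is independent of $V$, and $\dim V\le d_g+1$. Apply Lemma~\ref{lem:gauss} with $r^2=2\log(4RL_\Phi D/\alpha^2)$. Except with probability $\alpha^2/(2RL_\Phi D)$, the singular values of $G$ on $V$ are within $1/41$ of $1$, which implies \eqref{eq:good}.

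Define the \emph{ideal run} by replacing any $G$ that is not good with a matrix that is isometric on $V$. Couple it with the actual run through the same random draws. By a union bound,
\begin{align}\label{eq:couple}
\Pr[\text{the ideal and actual runs differ}]\le\frac{\alpha^2}{2L_\Phi D}.
\end{align}
Lemmas~\ref{lem:model}--\ref{lem:grad} concern the ideal run.

For $\mu>0$, define the Moreau envelope
\[
\M_\mu F(x)\coloneqq\min_z\{F(z)+\mu\|z-x\|^2\}.
\]
It lies between $\inf F$ and $F(x)$ and is nondecreasing in $\mu$. The Hessian of $Q_s$ is $\nu_s$ times the identity, where $\nu_s=2\sum_{i<s}\mu_i=(17^s-1)\rho$. Therefore
\begin{align}\label{eq:nu}
\rho+\nu_s=\mu_s/8.
\end{align}
Within stage $s$, write $F=\Phi_s$, $\mu=\mu_s$, $T=T_s$ and $u^t=x^{t+1}-x^t$. With $\bar a=\frac1K\sum_ka_k$, define the errors of round $t$ by
\[
\theta_t\coloneqq\sup_{\lambda\in\Lambda}\|\bar a+J\lambda-\nabla\mathcal L_\lambda(x^t)\|,\qquad e_t\coloneqq y^t-g(x^t),\qquad \mathcal E_t\coloneqq\frac8\mu\big(\theta_t^2+\kappa^2\|e_t\|^2\big).
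\]

\begin{lem}[\textbf{Model error}]\label{lem:model}
The model \eqref{eq:model} of round $t$ satisfies, for every $w\in\R^d$,
\[
|F(x^t+w)-F(x^t)-m(w)|\le\frac\mu8\|w\|^2+\mathcal E_t.
\]
\end{lem}
\begin{proof}
Drop the index $t$. By Lemma~\ref{lem:mv}, some $\lambda\in\Lambda$ satisfies
\[
f(g(x+w)+e)-f(y+J^\top w)=\langle\lambda,g(x+w)-g(x)-J^\top w\rangle.
\]
Let $\phi(p)=f(p)-f(p+e)$. Then
\begin{align}\label{eq:split}
F(x+w)-F(x)-m(w)={}&\frac{\nu_s}2\|w\|^2+\big[\mathcal L_\lambda(x+w)-\mathcal L_\lambda(x)-\langle\bar a+J\lambda,w\rangle\big]\nonumber\\
&+\big[\phi(g(x+w))-\phi(g(x))\big].
\end{align}
The first bracket is at most $\frac\rho2\|w\|^2+\theta\|w\|$ in absolute value. Since $\phi$ is $L_f\|e\|$-Lipschitz, the second is at most $\kappa\|e\|\|w\|$ in absolute value. The lemma follows from \eqref{eq:nu} and
\[
(\theta+\kappa\|e\|)\|w\|\le\frac\mu{16}\|w\|^2+\frac4\mu(\theta+\kappa\|e\|)^2.\qedhere
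\]
\end{proof}

\begin{lem}[\textbf{Descent in the envelope}]\label{lem:descent}
In every round,
\[
\M_{18\mu}F(x^{t+1})+\frac\mu4\|u^t\|^2\le\M_\mu F(x^t)+2\mathcal E_t+\frac{\alpha_s^2}\mu.
\]
\end{lem}
\begin{proof}
Write $x=x^t$ and $u=u^t$. Then $u\in V$, and the server's choice is $v(\lambda)=Gu$. Let $H$ be the restriction of $PG^\top G$ to $V$. By \eqref{eq:good}, it is symmetric with eigenvalues in $[1-\delta,1+\delta]$. Put $\hat u=Hu$, so that $\|\hat u-u\|\le\delta\|u\|$. The point $x+\hat u$ is used only in the analysis.

Since $m(w)=m(Pw)$ for all $w$,
\[
\psi(Gu)=m(\hat u)+\frac\mu2\|Gu\|^2\ge m(\hat u)+\frac{(1-\delta)\mu}2\|u\|^2.
\]
For any $w\in\R^d$, the vector $v'=GH^{-1}Pw$ satisfies $PG^\top v'=Pw$ and $\|v'\|^2=\langle Pw,H^{-1}Pw\rangle$. Hence
\[
\min\psi\le\psi(v')\le m(w)+\frac\mu{2(1-\delta)}\|w\|^2.
\]
Combine these bounds with $\psi(Gu)\le\min\psi+\alpha_s^2/\mu$, and apply Lemma~\ref{lem:model} at $\hat u$ and at $w$:
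\[
F(x+\hat u)+\Big(\frac{1-\delta}2-\frac{(1+\delta)^2}8\Big)\mu\|u\|^2\le F(x+w)+\Big(\frac1{2(1-\delta)}+\frac18\Big)\mu\|w\|^2+2\mathcal E_t+\frac{\alpha_s^2}\mu.
\]
The coefficient of $\mu\|u\|^2$ exceeds $0.33$, and that of $\mu\|w\|^2$ is less than $1$. Minimizing over $w$ gives
\[
F(x+\hat u)+0.33\mu\|u\|^2\le\M_\mu F(x)+2\mathcal E_t+\alpha_s^2/\mu.
\]
To finish, observe that
\[
\M_{18\mu}F(x+u)\le F(x+\hat u)+18\mu\delta^2\|u\|^2=F(x+\hat u)+0.045\mu\|u\|^2.\qedhere
\]
\end{proof}

\begin{lem}[\textbf{Client drift and estimation error}]\label{lem:err}
Let $U_s=\sum_{t<T}\E\|u^t\|^2$. Then $U_s<\infty$, and
\[
\E\theta_t^2\le6\alpha_s^2,\qquad \kappa^2\sum_{t<T}\E\|e_t\|^2\le3T\alpha_s^2+\frac{\mu^2}{128}U_s.
\]
Consequently,
\begin{align}\label{eq:err}
2\sum_{t<T}\E\mathcal E_t\le\frac{144T\alpha_s^2}\mu+\frac\mu8U_s.
\end{align}
\end{lem}
\begin{proof}
For $\lambda\in\Lambda$, the map $\nabla h_k+\nabla g_k\lambda$ is $(L_h+B_fL_g)$-Lipschitz. Because of the projection, its value at any local iterate is within $\alpha_s$ of its value at $x^t$. Thus
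\[
\theta_t\le\alpha_s+\|N_h\|+B_f\|N_g\|_F,
\]
where $N_h$ and $N_g$ are the averages of the $KI_{s,t}$ sampling errors in $\nabla h_k$ and $\nabla g_k$. These errors are martingale differences, so
\[
\E\theta_t^2\le3\alpha_s^2+\frac{3\sigma^2}{KI_{s,t}}\le6\alpha_s^2.
\]

If $\beta_{s,t}=1$, then $\kappa^2\E\|e_t\|^2\le\kappa^2\sigma_g^2/(KI_{s,t})\le\alpha_s^2$. This covers $t=0$, and it covers the whole stage if $\beta_{s,1}=1$. Otherwise let $\beta=16B_g\alpha_s/(\mu\sigma_g)<1$ and $N=KI_{s,1}\ge\beta\kappa^2\sigma_g^2/\alpha_s^2$. Conditionally on the earlier rounds, $e_t-(1-\beta)e_{t-1}$ is the centered average of $N$ independent vectors of the form
\[
\beta g_k(x^t;\zeta)+(1-\beta)\big[g_k(x^t;\zeta)-g_k(x^{t-1};\zeta)\big].
\]
By Assumptions~\ref{a:lip} and~\ref{a:var}, for $t\ge1$,
\begin{align}\label{eq:rec}
\E\|e_t\|^2\le(1-\beta)\E\|e_{t-1}\|^2+\frac{2\beta^2\sigma_g^2+2B_g^2\E\|u^{t-1}\|^2}N.
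\end{align}
Unrolling and summing over $t$ gives
\[
\kappa^2\sum_{t<T}\E\|e_t\|^2\le T\alpha_s^2+\frac{2T\beta\kappa^2\sigma_g^2}N+\frac{2\kappa^2B_g^2}{\beta N}U_s\le3T\alpha_s^2+\frac{2B_g^2\alpha_s^2}{\beta^2\sigma_g^2}U_s.
\]
The last coefficient equals $\mu^2/128$.

Finiteness follows by induction over rounds and stages. If $\M_\mu F(x^t)-\inf F$ and $\mathcal E_t$ are integrable, then by Lemma~\ref{lem:descent} so are $\|u^t\|^2$ and $\M_{18\mu}F(x^{t+1})-\inf F$. The bounds above then make $\mathcal E_{t+1}$ integrable. Identity \eqref{eq:gap} below carries integrability to the next stage.
\end{proof}

Define the potential $D_s$ and the quantity $W_s$ by
\[
D_s\coloneqq\E\big[\M_{\mu_s}\Phi_s(c_s)-\inf\Phi_s\big],\qquad W_s\coloneqq\frac{\mu_sD_s}{T_s}+145\alpha_s^2.
\]
We use the formulas for $\mu_s$, $\Phi_s$ and $D_s$ also at $s=S+1$.

\begin{lem}[\textbf{Descent in the potential}]\label{lem:pot}
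We have $W_0\le146\alpha^2$, and for $0\le s\le S$,
\[
\mu_sD_{s+1}\le W_s,\qquad \mu_s^2\,\E\|c_{s+1}-c_s\|^2\le8T_s^2W_s.
\]
Moreover, $\sum_{s=1}^S\sqrt{W_s}\le36.2\,\alpha$.
\end{lem}
\begin{proof}
The bound on $W_0$ follows from $D_0\le D$ and the choice of $T_0$. Since $\Phi_{s+1}=F+\mu\|\cdot-c_{s+1}\|^2$ and $\mu_{s+1}=17\mu$,
\begin{align}\label{eq:gap}
\M_{\mu_{s+1}}\Phi_{s+1}(c_{s+1})-\inf\Phi_{s+1}=\M_{18\mu}F(c_{s+1})-\M_\mu F(c_{s+1}).
\end{align}
Subtract $\M_\mu F(x^{t+1})$ from both sides of Lemma~\ref{lem:descent} and sum over $t$:
\[
\sum_{t=1}^T\big[\M_{18\mu}F(x^t)-\M_\mu F(x^t)\big]+\frac\mu4\sum_{t<T}\|u^t\|^2\le\M_\mu F(c_s)-\inf F+2\sum_{t<T}\mathcal E_t+\frac{T\alpha_s^2}\mu.
\]
Take expectations. By \eqref{eq:gap} and the uniform choice of $c_{s+1}$, the first sum has expectation $TD_{s+1}$. Using \eqref{eq:err}, we obtain
\[
TD_{s+1}+\frac\mu8U_s\le D_s+\frac{145T\alpha_s^2}\mu=\frac{TW_s}\mu.
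\]
Both terms on the left are nonnegative, and $\E\|c_{s+1}-c_s\|^2\le TU_s$. This proves the two displayed bounds.

For $s\ge1$ we have $\mu_sD_s=17\mu_{s-1}D_s\le17W_{s-1}$ and $T_s=68$. Therefore
\[
\sqrt{W_s}\le\tfrac12\sqrt{W_{s-1}}+\sqrt{145}\,\alpha/S.
\]
Summing and rearranging gives $\sum_{s=1}^S\sqrt{W_s}\le\sqrt{W_0}+2\sqrt{145}\,\alpha\le36.2\,\alpha$.
\end{proof}

\begin{lem}[\textbf{Gradient at the last center}]\label{lem:grad}
In the ideal run, $\|\nabla\Phi(c_{S+1})\|_{L^2}\le980\,\alpha$.
\end{lem}
\begin{proof}
Let $F=\Phi_S$, $\mu=\mu_S$, $c=c_{S+1}$ and $p=\nabla F(c)$. Since $\mu\ge8L_\Phi$ and $\nu_S\le\mu/8$, the function $F$ is $\mu/4$-smooth. Its quadratic upper and lower bounds at $c$ give
\[
\M_\mu F(c)\le F(c)-\frac{\|p\|^2}{4(1+1/8)\mu},\qquad \M_{18\mu}F(c)\ge F(c)-\frac{\|p\|^2}{4(18-1/8)\mu}.
\]
The two envelopes thus differ by at least $\|p\|^2/(5\mu)$. By \eqref{eq:gap} and Lemma~\ref{lem:pot}, $\E\|p\|^2\le5W_S$.

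Exchanging the order of summation gives
\[
\nabla Q_S(c)=\sum_{i<S}2\mu_i(c_{S+1}-c_{i+1})=\sum_{s=1}^S\nu_s(c_{s+1}-c_s).
\]
Now use $\nabla\Phi(c)=p-\nabla Q_S(c)$, the bound $\nu_s\le\mu_s/8$, and Lemma~\ref{lem:pot}:
\[
\|\nabla\Phi(c)\|_{L^2}\le\sqrt{5W_S}+\frac{68}{\sqrt8}\sum_{s=1}^S\sqrt{W_s}\le27\cdot36.2\,\alpha\le980\,\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} Return to the actual run, and let
\[
Z=\min\{\|\nabla\Phi(c_0)\|,\|\nabla\Phi(c_{S+1})\|\}.
\]
Smoothness gives $\|\nabla\Phi(c_0)\|^2\le2L_\Phi D$. Lemma~\ref{lem:grad} and \eqref{eq:couple} therefore imply $\|Z\|_{L^2}\le981\alpha$.

In the last line of the algorithm, the gradient estimate at each point $c$ has error at most
\[
\|\bar a-\nabla h(c)\|+B_f\|J-\nabla g(c)\|_F+\kappa\|y-g(c)\|.
\]
The second moment of this quantity is at most $3(\sigma^2+\kappa^2\sigma_g^2)/(KI_{0,0})\le3\alpha^2$. The gradient norm at the selected point is at most $Z$ plus the two errors. Hence
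\[
\|\nabla\Phi(\hat x)\|_{L^2}\le(981+2\sqrt3)\alpha\le\sqrt\epsilon.
\]

\emph{Communication.} There are $2R+\cO(1)$ exchanges, where $R=T_0+68S$. Since $\epsilon\le\rho D$, we have $T_0=\cO(\rho D/\epsilon)$. A sketch message has $(d_g+1)\min\{n,d\}+d_g$ entries. As $R=\cO(L_\Phi D/\epsilon)$, we have $n=\cO(d_g+\log(L_\Phi D/\epsilon))$.

\emph{Samples.} A local step uses at most four evaluations. In stage $0$, the number of local steps per client is at most
\begin{align}\label{eq:stage0}
T_0\Big(1+\frac{\sigma^2}{K\alpha^2}+\frac{16\kappa^2B_g\sigma_g}{K\mu_0\alpha}\Big)+\frac{\kappa^2\sigma_g^2}{K\alpha^2}.
\end{align}
The later stages and the final comparison add at most
\[
(68S+2)\Big(1+\frac{S^2(\sigma^2+\kappa^2\sigma_g^2)}{K\alpha^2}\Big)
\]
steps. The sum of these two bounds gives \eqref{eq:samples}.
\end{proof}

\section{Proof of Theorem~\ref{thm:ns}}
Write $\mu=\mu_0$ and consider the ideal run. The analysis of stage $0$ used the smoothness of $f$ only to bound the last bracket in \eqref{eq:split}. For Lipschitz $f$ and $\kappa=\mu B_f/\alpha$, that bracket has absolute value at most
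\[
2B_f\|e_t\|\le\frac{\alpha^2+\kappa^2\|e_t\|^2}\mu.
\]
Lemmas~\ref{lem:model} and~\ref{lem:descent} therefore hold with $\mathcal E_t=(4\theta_t^2+\kappa^2\|e_t\|^2+\alpha^2)/\mu$. The bounds on $\theta_t$ and $e_t$ in Lemma~\ref{lem:err} hold for any value of the parameter $\kappa$. They give
\[
2\sum_{t<T_0}\E\mathcal E_t\le\frac{56T_0\alpha^2}\mu+\frac\mu{64}U_0,
\]
so \eqref{eq:err} remains true. The case $s=0$ of Lemma~\ref{lem:pot}, together with \eqref{eq:gap}, now yields
\[
\mu\,\E\big[\M_{18\mu}\Phi(c_1)-\M_\mu\Phi(c_1)\big]\le146\alpha^2.
\]
Let $z$ attain the minimum in $\M_{18\mu}\Phi(c_1)$. Then $p\coloneqq36\mu(c_1-z)$ belongs to $\partial\Phi(z)$. Using $z$ as a candidate in $\M_\mu\Phi(c_1)$ shows that the two envelopes differ by at least $17\mu\|z-c_1\|^2$. Thus
\[
\E\|p\|^2\le\frac{36^2\cdot146}{17}\,\alpha^2\le\frac\epsilon{80}.
\]
By Markov's inequality, $\|p\|^2\le\epsilon$ with probability at least $1-1/80$. On that event $\rho^2\|z-c_1\|^2\le\epsilon$ as well, so $c_1$ is nearly $\epsilon$-stationary.

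By \eqref{eq:couple} with $\rho$ in place of $L_\Phi$, the actual run differs from the ideal one with probability at most $\alpha^2/(2\rho D)\le10^{-6}$. The success probability is therefore at least $0.98$. The stage has $2T_0$ exchanges, and substituting $\kappa=\mu_0B_f/\alpha$ into \eqref{eq:stage0} gives the sample bound. \qed

\end{document}
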